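# Induced Matchings Control the Mean Field Error Under Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which property of a graph governs the error of the naive mean field estimate of the log-partition function. For worst-case pairwise potentials it is the size of the largest matching. We prove that if independent noise is added to the edge weights of an arbitrary model, it becomes the size of the largest *induced* matching, up to a factor polylogarithmic in the degree. On complete graphs and restricted Boltzmann machines, the error thus falls from linear to polylogarithmic. The upper bound holds for any number of labels and for potentials of any sign and strength, and is tight up to a constant for small noise. The proof rests on a new rule for choosing variables to clamp. It also shows that on complete graphs with random mixed weights, quasi-polynomially many clamped sub-models make mean field nearly exact, whereas Bethe and TRW need $2^{n-o(n)}$.

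## 1 INTRODUCTION

The partition function of a Markov random field is usually intractable, and is often estimated by the naive mean field (MF), Bethe or tree-reweighted (TRW) approximations. MF treats all variables as independent, so one expects it to do worst when edges are many and strong.

Weller and Domke (2016) proved that *clamping* a variable to each of its values, and summing the resulting estimates, can only improve MF and TRW. Their experiments held a surprise. On complete graphs with strong random weights of both signs, MF was far more accurate than Bethe (their Figure 5c). They attributed the failure of Bethe to frustrated cycles, but this does not say why MF should succeed.

A worst-case analysis points the other way. With $L$ labels, one clamp raises the MF estimate of $\log Z$ by at most $\log L$, and clamping both ends of a maximal matching makes it exact. Conversely, equality constraints along a matching cost $\log L$ each. The worst-case error is therefore between one and two times $\log L$ times the matching number, and adding edges never reduces it.

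What replaces the matching number when the weights are random? We show that it is the *induced matching number* $\nu$, the largest number of disjoint edges with no other edge among their endpoints. Let an adversary choose a binary pairwise model on a graph of maximum degree $d$, and then add independent noise of unit scale to each edge. For every graph,

$$0.3\,\nu\;\le\;\sup\;\mathbb E[\text{MF error}]\;\le\;C\,\nu\log^4(2d),$$

where the supremum is over the models of §2.1 (Theorems 8 and 10). Complete and complete bipartite graphs have $\nu=1$, and a Boltzmann machine with $h$ fully connected layers has $\nu\le h$.

We also bound the entropy of *any* distribution after such a perturbation, with a sharp logarithmic factor (Theorem 9). Finally, we compare the amounts of clamping needed by the three approximations (Theorem 7 and Proposition 11).

### 1.1 Related Work

The strongest general bounds on MF error that we know use norms of the coupling matrix $J$. Following Basak and Mukherjee (2017) and Jain et al. (2018), Jain et al. (2019) obtained $O(n^{2/3}\|J\|_F^{2/3})$. Augeri (2021) obtained $O(\sqrt n\,\|J\|_F)$, and Eldan (2020) treated other Schatten norms and low rank. For independent weights of scale $\delta$ on a complete graph, these give an error of $o(n)$ only when $\delta\ll n^{-1/2}$. Our bounds improve as $\delta$ grows, and are $o(n)$ when $\delta\gg n^{-1/2}\log n$.

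Our setting is smoothed analysis (Spielman and Teng, 2004). Isolation lemmas (Mulmuley et al., 1987; Beier and Vöcking, 2006) give an inverse polynomial energy gap above the optimum, which is too small to control $Z$. For the Sherrington–Kirkpatrick spin glass, physical arguments predict few weakly held spins and an entropy of order $nT^2$ at temperature $T$ (Thouless et al., 1977; Palmer and Pond, 1979). In that special case, Theorem 9 gives an upper bound within $\log^2 n$ of the prediction.

We borrow several ideas. Bounding variational error by conditioning comes from correlation rounding (Risteski, 2016; Jain et al., 2019). Weller and Domke (2016) used singleton entropy to guide clamping. Our second draws form a tangent sequence (de la Peña and Giné, 1999), and we handle adaptive choices by stability, as in Dwork et al. (2015). Our selection rule applies weighted majority (Littlestone and Warmuth, 1994) to the maximal independent sets, which we count using a result of Alekseev (2007).

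## 2 PRELIMINARIES AND NOTATION

Let $G=(\mathcal V,\mathcal E)$ have $n$ vertices and $m$ edges. Isolated vertices cause no MF error, so we assume there are none. Write $\mathcal E(B)$ for the edges inside $B\subseteq\mathcal V$, and $\alpha$ for the independence number. Then $1\le\nu\le\alpha\le m$ and $n\le2m$.

Each variable has at most $L$ labels, with $L\ge2$. A model with potentials $\theta$ has finite energy $E(x)$, distribution $p(x)=e^{-E(x)}/Z$ and log-partition function $A=\log Z$. The MF estimate is

$$\tilde A_M=\log\tilde Z_M=\max_q\ \{H(q)-\mathbb E_qE\},$$

where $q$ ranges over product distributions. Point masses are allowed, so $0\le A-\tilde A_M\le H(p)\le n\log L$. The Bethe and TRW estimates satisfy $\tilde A_B\le\tilde A_T$. All estimates are global optima, and $C,c$ denote positive absolute constants. For $0<\epsilon\le1$, put

$$\Lambda=\log\frac{eLm}{\nu},\qquad \Lambda_\epsilon=\Lambda+\log\frac1\epsilon .$$

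Choosing an induced matching greedily shows that $m/\nu\le2d^2$, so $\Lambda=O(\log(dL))$.

We use Turán's theorem in this form: a graph with $z\ge1$ vertices and $y$ edges has an independent set of size at least $z^2/(2y+z)$.

### 2.1 Smoothed Models

Let $0<\delta\le1$. A random variable is *$\delta$-spread* if it has a density $f$ that is nondecreasing up to some point $o$, is nonincreasing after it, and satisfies $f(o\pm\delta)\ge f(o)/2$. Examples are uniform variables on intervals of length at least $2\delta$, and Gaussians with standard deviation at least $\delta$.

A *$\delta$-smoothed model* on $G$ has energy

$$E(x)=E_0(x)-\sum_{(i,j)\in\mathcal E}\sum_r\xi_{ijr}\,\phi_{ijr}(x_i,x_j).$$

Here $E_0$ is any fixed pairwise energy on $G$. The finitely many $\xi_{ijr}$ are independent and $\delta$-spread, and the $\phi_{ijr}$ are fixed functions with values in $[0,1]$. The noise must reach every interaction: for each edge and all labels $a\ne a'$ and $b\ne b'$, some $\phi=\phi_{ijr}$ satisfies

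$$|\phi(a,b)+\phi(a',b')-\phi(a,b')-\phi(a',b)|\ge1.\tag{1}$$

This holds if every entry of every edge table is perturbed. For binary variables one weight per edge suffices, with $\phi=x_ix_j$ or $\phi=\frac12\mathbb 1[x_i=x_j]$. Conditional on its graph and singleton potentials, every random model tested by Weller and Domke is 1-smoothed.

### 2.2 Clamping Trees and Related Definitions

A *clamping tree* $\mathcal C$ selects an unclamped variable at each internal node and branches on its labels. Let $|\mathcal C|$ be the number of leaves, and let $\tilde Z^{\mathcal C}$ be the sum of the approximate sub-partition functions at the leaves. Then

$$\tilde Z_M\le\tilde Z_M^{\mathcal C}\le\min\{Z,\ |\mathcal C|\,\tilde Z_M\}.\tag{2}$$

The first inequality is due to Weller and Domke (2016, §4). The second holds because each leaf term bounds its true value from below, and is also a restricted MF optimum. MF is exact at any leaf whose unclamped variables form an independent set.

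We shall obtain trees from the following random process. At step $t$, a *rule* either stops or names an unclamped variable $j$. Let $p_t$ be the exact marginal of $x_j$ given the values clamped so far. Draw $X_j$ and $Y_j$ independently from $p_t$, and clamp $x_j=X_j$. Call $j$ a *split* if $X_j\ne Y_j$, and let $B$ be the final set of splits. A split is evidence that the variable still had entropy.

The *transcript* lists the variables named and both draws for each. A rule may depend on $G$ and the transcript so far, but not on $\theta$. We write $P_\theta$ for the law of the transcript. Unless stated otherwise, $\Pr$ and $\mathbb E$ also average over the noise.

## 3 NEW RESULTS FOR CLAMPING IN SMOOTHED MODELS

In this section we show that the splits span a sparse subgraph, whatever the rule. The reason is that a random edge correlates its endpoints, and a variable cannot stay uncertain after many correlated observations.

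The difficulty is that the transcript carries information about the noise, so an adaptive rule might steer toward uncorrelated pairs. Our first lemma limits this effect, with no dependence on the number of steps.

**Lemma 1.** *Let $0<\kappa\le1/8$, and let $p,p'$ be positive distributions with $e^{-\kappa}\le p'/p\le e^\kappa$. For any rule and any set $\mathcal A$ of transcripts, the corresponding laws satisfy*

$$P(\mathcal A)\le4P'(\mathcal A)+2e^{-1/(8\kappa)}.$$

*Proof.* Work under $P$. Let $j_t$ be the variable named at step $t$, and let $\mathbb E_t$ denote expectation given the earlier steps. Put

$$u_t=\frac{p'_t}{p_t},\qquad M_t=\prod_{s\le t}u_s(X_{j_s}),\qquad R_t=\prod_{s\le t}u_s(Y_{j_s})^{-1}.$$

The quantity $M_t$ is the ratio of the probabilities of the clamped values under $p'$ and $p$. Hence $M_t\in[e^{-\kappa},e^\kappa]$ and $u_t\in[e^{-2\kappa},e^{2\kappa}]$. Under $p_t$, the function $u_t$ has mean 1. Call its variance $V_t$.

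Let $r=1/(8\kappa)\ge1$. On $[e^{-2\kappa},e^{2\kappa}]$, the second derivative of $u^{-r}$ is at most $r(r+1)e^{2\kappa(r+2)}\le8r^2$. Taylor's theorem gives

$$\mathbb E_t\,u_t(Y_{j_t})^{-r}\le1+4r^2V_t.$$

Now let $g_t=2-(M_t-1)^2/(4\kappa^2)$, which lies in $[1,2]$. Since $M_{t-1}^2\ge1/2$,

$$\mathbb E_t\,g_t=g_{t-1}-\frac{M_{t-1}^2V_t}{4\kappa^2}\le g_{t-1}(1-4r^2V_t).$$

The two draws at step $t$ are conditionally independent, so $R_t^rg_t$ is a supermartingale starting at 2. The final values $R,M$ therefore satisfy $P(R>e)\le2e^{-r}$. On every other transcript, $P/P'=R/M\le e^{1+\kappa}\le4$. ∎

Fix $0<\kappa\le1/8$, and consider an edge $(i,j)\in\mathcal E(B)$. Let $\mu$ be the conditional joint marginal of $(x_i,x_j)$ just before the first of the two is clamped. Define the log odds ratio

$$\ell_{ij}=\log\frac{\mu(X_i,X_j)\,\mu(Y_i,Y_j)}{\mu(X_i,Y_j)\,\mu(Y_i,X_j)}.$$

Call the edge *informative* if $|\ell_{ij}|\ge\kappa/2$, and let $S$ be the number of informative edges. The next lemma does not use the noise.

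**Lemma 2.** *Let $\eta=\kappa^2/1600$ and $D>0$. For any positive distribution $p$ and any rule, $S\le2D|B|+S'$, where $S'\ge0$ has expectation at most $4mL(1+\eta)^{-D}$.*

*Proof.* Fix a variable $i$ and a label $a$, and follow the process until the rule names $i$ or stops. Let $q_t$ be the probability that $x_i=a$ given the first $t$ clamped values. Let $\rho^a_t(b)$ be the factor by which clamping $x_{j_t}=b$ would multiply $q_{t-1}$. It has mean 1 under $p_t$.

Put $F_t=\{b:|\log\rho^a_t(b)|\ge\kappa/8\}$. Let $N_t$ count the draws of either kind, at steps $s\le t$, that fall in $F_s$. Call the final count $N_{i,a}$.

Abbreviate $\rho=\rho_t^a$. Since $1-e^{-\kappa/16}\ge\kappa/20$,

$$\eta\,\max(1,\sqrt\rho)\,\mathbb 1_{F_t}\le\tfrac14(\sqrt\rho-1)^2.$$

With $h=\mathbb E_{p_t}(\sqrt\rho-1)^2$ we have $\mathbb E_{p_t}\sqrt\rho=1-h/2$. Hence

$$\mathbb E_{p_t}\big[\sqrt\rho\,(1+\eta\mathbb 1_{F_t})\big]\cdot\mathbb E_{p_t}\big[1+\eta\mathbb 1_{F_t}\big]\le(1-h/4)(1+h/4)\le1.$$

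So $\sqrt{q_t}\,(1+\eta)^{N_t}$ is a supermartingale starting at most at 1. If $i$ is named at step $t+1$, then $a\in\{X_i,Y_i\}$ with conditional probability at most $2q_t\le2\sqrt{q_t}$. By optional stopping,

$$P\big(i\text{ is clamped},\ a\in\{X_i,Y_i\},\ N_{i,a}>D\big)\le2(1+\eta)^{-D}.$$

Call $i$ exceptional if this event occurs for some $a$, and let $S'$ be the sum of the degrees of the exceptional variables. The degrees of all variables sum to $2m$, which gives the stated expectation.

Now take an informative edge whose earlier endpoint $j$ is clamped at step $t$, and whose later endpoint is $i$. By Bayes' rule,

$$\ell_{ij}=\log\frac{\rho_t^{X_i}(X_j)\,\rho_t^{Y_i}(Y_j)}{\rho_t^{X_i}(Y_j)\,\rho_t^{Y_i}(X_j)}.$$

One of the four factors has a logarithm of absolute value at least $\kappa/8$. Hence $i$ is the later endpoint of at most $N_{i,X_i}+N_{i,Y_i}$ informative edges. This is at most $2D$ unless $i$ is exceptional. ∎

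The noise ensures that a constant fraction of the edges between splits are informative.

**Lemma 3.** *Consider a $\delta$-smoothed model, and let $\kappa\le\min(\delta,1/8)$. For any rule and any fixed set $\mathcal A$ of transcripts,*

$$\mathbb E\big[|\mathcal E(B)|\,\mathbb 1_{\mathcal A}\big]\le17\,\mathbb E[S\,\mathbb 1_{\mathcal A}]+2mL^4e^{-1/(8\kappa)}.$$

*The last term may be dropped if the rule clamps all variables in a fixed order and $\mathcal A$ contains every transcript.*

*Proof.* Fix an edge $(i,j)$ and labels $a\ne a'$, $b\ne b'$. Let $\mathcal A'$ consist of the transcripts in $\mathcal A$ with $(X_i,Y_i,X_j,Y_j)=(a,a',b,b')$. Given $\theta$, partition $\mathcal A'$ into the set $\mathcal I_\theta$ on which the edge is informative and the remainder $\mathcal U_\theta$.

Take a statistic $\phi$ satisfying (1), with coefficient $\xi$. Obtain $\theta'$ by replacing $\xi$ with $\xi-\kappa$ if $\xi>o$, and with $\xi+\kappa$ otherwise. The new coefficient has density

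$$f(y+\kappa)\mathbb 1[y+\kappa>o]+f(y-\kappa)\mathbb 1[y-\kappa\le o].$$

Each term is at most $2f(y)$, because $\xi$ is $\delta$-spread and $\kappa\le\delta$. By independence, the law of $\theta'$ is at most 4 times the law of $\theta$.

On any fixed transcript, this shift multiplies $\mu$ by $e^{\pm\kappa\phi}$ and renormalizes it. By (1), $\ell_{ij}$ moves by at least $\kappa$. Hence $\mathcal U_\theta\subseteq\mathcal I_{\theta'}$. The ratio of the two model distributions lies in $[e^{-\kappa},e^\kappa]$, so Lemma 1 gives

$$P_\theta(\mathcal U_\theta)\le4P_{\theta'}(\mathcal I_{\theta'})+2e^{-1/(8\kappa)}.$$

Averaging over $\theta$ yields $\Pr(\mathcal A')\le17\,\mathbb E P_\theta(\mathcal I_\theta)+2e^{-1/(8\kappa)}$. Now sum over the at most $mL^4$ choices of edge and labels.

In the fixed-order case, membership of $\mathcal U_\theta$ depends only on $(X,Y_i,Y_j)$. The value $(x,a',b')$ has probability $p(x)\,p(a'\mid x_{<i})\,p(b'\mid x_{<j})$. The shift changes this by a factor of at most $e^{5\kappa}\le4$, so Lemma 1 is not needed. ∎

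Combining Lemmas 2 and 3,

$$\mathbb E\big[(|\mathcal E(B)|-34D|B|)\,\mathbb 1_{\mathcal A}\big]\le68mL(1+\eta)^{-D}+2mL^4e^{-1/(8\kappa)}.\tag{3}$$

**Theorem 4.** *For $0<\epsilon\le1$ there is a number $K$, with $\Lambda_\epsilon\le K\le C\Lambda_\epsilon(\delta^{-2}+\Lambda_\epsilon^2)$, such that for any $\delta$-smoothed model and any rule,*

$$\Pr\big(|B|\ge\nu\ \text{ and }\ |\mathcal E(B)|\ge K|B|\big)\le\epsilon.$$

*Proof.* Take $\kappa=\min\{\delta,1/(32\Lambda_\epsilon)\}$, $D=2\Lambda_\epsilon/\eta$ and $K=35D$. Let $\mathcal A$ be the event in the statement. The left side of (3) is at least $D\nu\Pr(\mathcal A)$. The right side is at most

$$68mLe^{-\Lambda_\epsilon}+2mL^4e^{-4\Lambda_\epsilon}\le70\nu\epsilon.$$

Since $D\ge70$, the claim follows. ∎

## 4 A RULE FOR SELECTING VARIABLES TO CLAMP

A sparse set of splits may still be large. For example, clamping the leaves of a star can produce linearly many splits, although clamping its centre would make MF exact at once. We need a rule under which a large set of splits must be dense.

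**The rule.** Give each maximal independent set $I$ of $G$ the weight $2^{-|B\setminus I|}$, where $B$ is the current set of splits. If no edge has both endpoints unclamped, stop. Otherwise take the first such edge, and name an endpoint $j$ such that the sets containing $j$ carry at most half of the total weight.

Such an endpoint exists because no independent set contains both. When the rule stops, the unclamped variables form an independent set, so MF is exact. To analyze the rule we need the following count, whose short proof we include.

**Lemma 5** (Alekseev, 2007). *The number $\operatorname{mis}(G)$ of maximal independent sets is at most the number of induced matchings, counting the empty one. In particular, $\log\operatorname{mis}(G)\le\nu\log(em/\nu)\le\nu\Lambda$.*

*Proof.* Fix a vertex $v$. The map $I\mapsto I\setminus\{v\}$ is injective on maximal independent sets. If the image is not maximal in $G-v$, then $v\in I$ and some neighbor $u$ of $v$ has no other neighbor in $I$. The image is then maximal in the graph $G_{uv}$ obtained by deleting $u$, $v$ and all their neighbors. Thus

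$$\operatorname{mis}(G)\le\operatorname{mis}(G-v)+\sum_{u\sim v}\operatorname{mis}(G_{uv}).$$

The number of induced matchings obeys this recursion with equality, and both counts equal 1 for the empty graph. Finally, $\sum_{s\le\nu}\binom ms\le(em/\nu)^\nu$. ∎

**Lemma 6.** *Under this rule, every transcript with $|B|\ge8\nu\Lambda$ has $|\mathcal E(B)|\ge|B|^2/(200\nu)$.*

*Proof.* Each split multiplies the total weight by at most $3/4$. Take a maximal matching inside $B$, with $z$ edges. The unmatched vertices of $B$ are independent, so they lie in a maximal independent set of $G$, whose final weight is at least $4^{-z}$. Therefore

$$4^{-z}\le(3/4)^{|B|}\operatorname{mis}(G).$$

By Lemma 5, $|B|\le4\nu\Lambda+5z$, and so $z\ge|B|/10$.

Form a graph on the $z$ matching edges, joining two when an edge of $G$ connects them. It has at most $|\mathcal E(B)|-z$ edges, and its independent sets are induced matchings of $G$. Turán's theorem gives $\nu\ge z^2/(2|\mathcal E(B)|)$. ∎

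## 5 NEW RESULTS FOR THE MEAN FIELD ERROR

We can now bound the amount of clamping that MF needs, and deduce a bound on its error before any clamping.

**Theorem 7.** *For any $\delta$-smoothed model and $0<\epsilon\le1$, there is a clamping tree $\mathcal C=\mathcal C(\theta)$ with*

$$\log|\mathcal C|\le C\,\nu\,\Lambda_\epsilon^2(\delta^{-2}+\Lambda_\epsilon^2)\qquad\text{and}\qquad\mathbb E\big[\tilde Z_M^{\mathcal C}/Z\big]\ge1-\epsilon.$$

*Proof.* Use the rule of §4, and let $k=\lceil200\nu K\rceil$ with $K$ from Theorem 4. If $|B|>k$, Lemma 6 gives $|\mathcal E(B)|\ge K|B|$. Hence $\Pr(|B|>k)\le\epsilon$.

Fix $\theta$, and generate the draws $Y_j$ from independent uniform seeds, one per step, chosen in advance. Given the seeds, each $Y_j$ is a function of the earlier clamped values. The process then follows a clamping tree, and reaches each node with its probability under $p$. Cut every branch at its $(k+1)$st split.

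MF is exact at the leaves with at most $k$ splits. Averaged over the seeds, these leaves have total probability $P_\theta(|B|\le k)$. So some choice of seeds gives $\tilde Z_M^{\mathcal C}/Z\ge P_\theta(|B|\le k)$.

At a step with no split, $X_j=Y_j$ is determined by the past. A leaf is therefore identified by the steps at which its splits occur and the values clamped there. Hence

$$|\mathcal C|\le\sum_{s\le k+1}\binom nsL^s\le\Big(\frac{nL}\nu\Big)^{k+1}\Big(1+\frac\nu n\Big)^n\le e^{(k+1)\Lambda+\nu}.\qquad∎$$

**Theorem 8.** *For any $\delta$-smoothed model, on any graph and with any number of labels,*

$$\mathbb E\big[A-\tilde A_M\big]\le C\,\nu\,\Lambda^2(\delta^{-2}+\Lambda^2).$$

*Proof.* Apply Theorem 7 with $\epsilon=\nu/n$, so that $\Lambda_\epsilon\le2\Lambda$. By Markov's inequality, $\tilde Z_M^{\mathcal C}\ge Z/2$ with probability at least $1-2\epsilon$. In that case (2) gives $A-\tilde A_M\le\log(2|\mathcal C|)$. The other case contributes at most $2\epsilon\,n\log L\le2\nu\Lambda$ to the expectation. ∎

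The proof of Theorem 7 also shows that $p$ is within expected total variation $\epsilon$ of a mixture of at most $|\mathcal C|$ product distributions. Representing a restricted Boltzmann machine exactly can require exponentially many product components (Montúfar and Morton, 2015). After noise of any fixed scale, quasi-polynomially many give a close approximation.

### 5.1 Bounding the Entropy

Theorem 8 does not say that $p$ is concentrated. A smoothed model on a complete bipartite graph can have entropy linear in $n$. Entropy is governed instead by the independence number, and here the underlying model need not be pairwise.

**Theorem 9.** *Let $E_0$ be any real function of $x$, perturbed on the edges of $G$ as in §2.1. Then*

$$\mathbb E\big[A-\tilde A_M\big]\le\mathbb E\,H(p)\le C\,\frac{\alpha}{\delta^2}\,\log^2\frac{eLm}\alpha .$$

*Proof.* Lemmas 2 and 3 did not use the form of $E_0$. Clamp all variables in a fixed order. Put $\Lambda'=\log(eLm/\alpha)$, $\kappa=\delta/8$, $D=2\Lambda'/\eta$ and $\beta=\mathbb E|B|$. The fixed-order version of (3) gives $\mathbb E|\mathcal E(B)|\le34D\beta+68\alpha$.

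By Turán's theorem, $|B|^2\le\alpha(2|\mathcal E(B)|+|B|)$. Hence $\beta^2\le\alpha\big((68D+1)\beta+136\alpha\big)$, and so $\beta\le70\alpha D$.

Fix $\theta$ and let $\beta_j=P_\theta(X_j\ne Y_j)$. The two draws are independent given $X_{<j}$, so Fano's inequality gives

$$H(X_j\mid X_{<j})=H(X_j\mid X_{<j},Y_j)\le\beta_j\log(eL/\beta_j).$$

Sum over $j$, average over $\theta$, and use concavity:

$$\mathbb E H(p)\le\beta\log\frac{enL}\beta\le\beta\log\frac{nL}\alpha+\alpha\le\beta\Lambda'+\alpha.\qquad∎$$

## 6 LOWER BOUNDS AND COMPARISON WITH BETHE AND TRW

**Theorem 10.** *Let $0<\delta\le1$.*

*(a) Every graph carries a binary $\delta$-smoothed model with $\mathbb E[A-\tilde A_M]\ge0.3\,\nu$.*

*(b) Let $G$ consist of $\nu$ disjoint cliques of size $N$, where $N\delta^2\ge e^8$. Then $G$ carries a binary $\delta$-smoothed model with $\mathbb E[A-\tilde A_M]\ge c\,\nu\,\delta^{-2}\log^2(N\delta^2)$.*

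*Proof.* In both parts use the noise $\xi_{ij}x_ix_j$ with $\xi_{ij}\sim U[-\delta,\delta]$. Let $E_0$ be $\lambda$ times a nonnegative pairwise penalty. As $\lambda\to\infty$, $A$ tends to the log-partition function of the zero set of the penalty. By compactness, $\tilde A_M$ tends to the optimum over product distributions supported on that set. The error is bounded, so by dominated convergence it suffices to treat this limit with slightly larger constants.

(a) Take a largest induced matching. Force the two ends of each of its edges to agree, and force all other variables to 0. Since the matching is induced, the noise on every other edge vanishes. Each matched pair has two states, with weights 1 and $e^\xi$, and a product distribution can use only one of them. Each pair thus contributes an error of $\log(1+e^{-|\xi|})>0.31$.

(b) Put $z=N\delta^2$ and $k=\lfloor\log z/(8\delta^2)\rfloor\ge\log z/(16\delta^2)$. On each clique use the penalty $(\sum_ix_i-k)^2$. Since $N/k\ge\sqrt z$,

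$$s:=\log\binom Nk\ge\tfrac12k\log z\ge4\delta^2k^2.$$

For one clique, Jensen's inequality gives $\mathbb EA\ge s$. The only product distributions on the allowed set are point masses. Each allowed configuration has an energy that is centered and sub-Gaussian with variance proxy $\delta^2k^2/2$, so

$$\mathbb E\tilde A_M\le\delta k\sqrt s\le s/2.$$

The expected error per clique is at least $s/2\ge\log^2z/(64\delta^2)$, and errors add over components. ∎

In (b) we have $\alpha=\nu$ and $\Lambda=\Theta(\log N)$. So Theorem 9 is tight up to a constant for $N^{-0.49}\le\delta\le1$, and Theorem 8 is tight for $N^{-0.49}\le\delta\le1/\Lambda$.

Bethe and TRW receive no comparable benefit from noise.

**Proposition 11.** *Fix $w>0$. On the complete graph, take the binary model*

$$E(x)=-\sum_i\theta_ix_i-\sum_{i<j}\tfrac12W_{ij}\mathbb 1[x_i=x_j],$$

*with $|\theta_i|\le2$ and independent $W_{ij}\sim U[-w,w]$. There are $C_w,c_w>0$ such that, with probability tending to 1, the following holds. For every $r\ge C_wn^{3/4}$, every clamping tree with at most $2^{n-r}$ leaves has*

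$$\log\tilde Z_T^{\mathcal C}\ge\log\tilde Z_B^{\mathcal C}\ge A+c_wr^2.$$

*Proof.* Put $\sigma=2x-1$. Up to an additive constant, which we discard,

$$-E=F(\sigma):=\tfrac12\sum_i\theta_i\sigma_i+\tfrac14\sum_{i<j}W_{ij}\sigma_i\sigma_j.$$

Hoeffding's inequality and union bounds give two facts with probability tending to 1. First, $|F|=O_w(n^{3/2})$ on $\{\pm1\}^n$, and hence on $[-1,1]^n$ by multilinearity. In particular $A=O_w(n^{3/2})$. Second, every set $U$ of at least $n^{3/4}$ variables has $\sum_{i<j\in U}\log\cosh(W_{ij}/4)\ge2c_w|U|^2$.

The tree has a leaf of depth at most $n-r$. Let $U$ be its unclamped set. Give the variables in $U$ uniform marginals, and give the edges in $U$ correlations $\tanh(W_{ij}/4)$. This point is locally consistent, and its Bethe objective equals

$$F(\sigma_{\mathcal V\setminus U},0)+|U|\log2+\sum_{i<j\in U}\log\cosh(W_{ij}/4)\ \ge\ 2c_wr^2-O_w(n^{3/2}).$$

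For $C_w$ large, this leaf alone gives the claim for Bethe. TRW is at least Bethe at every leaf. ∎

### 6.1 Discussion

The table gives the largest MF error for binary models, without noise and in expectation with $\delta=1$. The Erdős–Rényi row holds with high probability over the graph, and uses Theorem 9 with the standard bound $\alpha=O(n\log d/d)$.

| Graph | Without noise | With noise |
|---|---|---|
| Complete | $\Theta(n)$ | $\Theta(\log^2n)$ |
| Complete bipartite, equal sides | $\Theta(n)$ | $O(\log^4n)$ |
| $h\ge2$ equal layers, consecutive ones fully connected | $\Theta(n)$ | $O(h\log^4n)$ |
| Erdős–Rényi, average degree $d\ge2$ | $\Theta(n)$ | $O(n\log^3d/d)$ |
| Grid | $\Theta(n)$ | $\Theta(n)$ |

These results have three limitations. They concern the global MF optimum, and our trees are built from exact conditional marginals, so they do not give an efficient algorithm. The constants are large, so they describe a trend with size and density, not numerical errors on small models. Finally, the lower bounds use a chosen $E_0$ and noise statistic, and particular random ensembles may have smaller error.

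## 7 CONCLUSION

With independent noise on the edges, the largest MF error on a graph is determined by its induced matching number, up to a factor polylogarithmic in the degree. Unlike the matching number, this quantity can fall sharply as edges are added. For constant noise, the best exponent of $\Lambda$ in Theorem 8 lies between 2 and 4, and we have not determined it.

Our results suggest the following guidance.

- When edge weights are strong and irregular, judge the suitability of MF by the largest induced matching, not by the number of edges.
- On such models with small $\nu$, a very poor MF estimate points to a failure of optimization, since a good product distribution is likely to exist.
- On complete graphs with strong random mixed weights, clamping has far more to offer MF than Bethe or TRW.

## References

V. E. Alekseev. An upper bound for the number of maximal independent sets in a graph. *Discrete Mathematics and Applications*, 2007.

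F. Augeri. A transportation approach to the mean-field approximation. *Probability Theory and Related Fields*, 2021.

A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probability Theory and Related Fields*, 2017.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

V. Jain, F. Koehler and E. Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. *COLT*, 2018.

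V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

G. Montúfar and J. Morton. When does a mixture of products contain a product of mixtures? *SIAM Journal on Discrete Mathematics*, 2015.

K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

R. Palmer and C. Pond. Internal field distributions in model spin glasses. *Journal of Physics F*, 1979.

A. Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

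D. Thouless, P. Anderson and R. Palmer. Solution of 'Solvable model of a spin glass'. *Philosophical Magazine*, 1977.

A. Weller and J. Domke. Clamping improves TRW and mean field approximations. *AISTATS*, 2016. arXiv:1510.00087.
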